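# Phantom information in PoPEx – What an adaptive conditional sampler learns about parameters that the data ignore

Claude

*Autonomous unpublished manuscript*

## Abstract

The **Posterior Population Expansion (PoPEx)** sampler places synthetic hard data according to a Kullback-Leibler map, which compares the likelihood-weighted facies frequencies of its own realizations with the prior. We ask what it learns about a model type that the data do not inform. We assume finitely many categories, a positive prior, an exact conditional simulator, and distinct conditioning locations whose number is uniform on $\{0,\dots,n_{\max}\}$. If the parameters of this type are independent a priori and $n_{\max}\ge2$, the normalized map almost surely concentrates on one random parameter. More precisely, each run selects an ordered list of $\lfloor n_{\max}/2\rfloor$ parameters. After $k$ iterations, the frequency error of the $r$-th one has exact order $k^{-r/(n_{\max}+1)}$, while all other errors are at most $k^{-1/2+o(1)}$. For dependent parameters the learning need not settle at all. For every $n_{\max}\ge2$ we construct a prior for which, with a constant likelihood, the proposal distributions almost surely fail to converge. The threshold is sharp: for $n_{\max}=1$ the error is at most $k^{-1/2+o(1)}$ whatever the dependence. Two small changes of the scheme restore this rate for any $n_{\max}$.

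**Keywords:** adaptive importance sampling, conditional simulation, stochastic approximation, reinforced processes, elephant random walk

## 1 Introduction

### 1.1 Motivation

A groundwater model usually contains more uncertain quantities than the measurements can resolve. Steady hydraulic heads, for instance, do not depend on porosity, although porosity is needed to forecast travel times. An adaptive sampler does not know which parameters are of this kind. It is therefore natural to submit it to a blank test: *what does it learn when there is nothing to learn?*

#### Learning Where to Condition

PoPEx was introduced by Jäggli et al. [2017, 2018] and is described in full by Jäggli [2018]. It stores likelihood-weighted facies frequencies $P^k$ and measures their divergence from the prior probabilities $Q$. Where this divergence is large, it preferentially copies values from earlier models into the next one. The divergence map is normalized separately for each model type. Conditioning data are thus imposed even if the map contains only noise, and the copied values feed back into $P^k$.

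Jäggli [2018] presents the convergence of the proposals as an aim of adaptation, but analyzes only the reweighted estimator. Later studies of PoPEx are numerical [Juda and Renard, 2021, Juda et al., 2023]. In the general theory of adaptive importance sampling, optimality is derived from the convergence of the proposals [Delyon and Portier, 2018]. It is also known that adaptation can converge to a useless limit [Douc et al., 2007], inflate the variance [Atchadé, 2010], or destroy the ergodicity of a Gibbs sampler [Łatuszyński et al., 2013]. To our knowledge, the long-run behavior of the PoPEx maps has not been determined.

#### Reinforced Processes

A binary parameter that repeats one of its past values with a fixed probability is an *elephant random walk* [Schütz and Trimper, 2004]. Its frequency converges anomalously slowly when this probability exceeds $1/2$ [Baur and Bertoin, 2016, Bercu, 2018]. Extensions cover several walks with fixed linear interactions [Das, 2024, Aguech and Qin, 2025] and nonlinear reinforcement [Maulik et al., 2024]. There, the exponents are read from the derivative of the drift at the limit. In the nonlinear case, Maulik et al. [2024] leave the law of the limiting amplitude open.

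In PoPEx the walks compete for a limited number of copies. Because of the normalization, the drift is not differentiable at the limit, so these results do not apply. Rankings are known to freeze when they give the competitors different linear speeds [Analytis et al., 2023]. In our independent setting every frequency has the correct limit, and the competition takes place among the fluctuations.

### 1.2 Preview and Scope

We study the serial algorithm on a model type that is independent of the other types and absent from the likelihood. Section 2.1 gives the precise assumptions. With the uniform number of conditioning data used by PoPEx, the results are as follows.

- For $n_{\max}=1$ and any positive prior, $P^k-Q$ is at most $k^{-1/2+o(1)}$ (proposition 2.3.1).
- For $n_{\max}\ge2$ and independent parameters, almost every run singles out $\lfloor n_{\max}/2\rfloor$ parameters. Their errors decay with exponents $\frac1{n_{\max}+1},\frac2{n_{\max}+1},\dots$ and non-zero amplitudes, and the normalized map tends to a point mass (theorem 3.5.2).
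- For each $n_{\max}\ge2$ there are priors, arbitrarily close to an independent one, for which with a constant likelihood neither the maps nor the proposals converge, almost surely (theorem 4.3.1).

The proofs allow a general law for the number of conditioning data. They use the differential equation method of stochastic approximation [Benaïm, 1999], and the idea of Pemantle [1990] to follow a favorable fluctuation by a period of moderate noise. The main difficulty is to exclude permanent ties between parameters. These would occur at the singular point of the drift and on several scales at once. Our results concern the learning scheme, and we make no claim about the reweighted estimator.

## 2 The Learning Scheme

### 2.1 Inert Model Types

We single out one model type, with parameters $\mathbf m=\{m_1,\dots,m_n\}$ in $s\ge2$ categories. Its prior $\rho$ is positive on $\{1,\dots,s\}^n$ and has marginals $Q_j$. The type is called **inert** if it is a priori independent of the other model types and the likelihood does not depend on it. Otherwise the likelihood is any bounded non-negative function with positive prior mean. We scale it to take values in $[0,1]$.

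**Example 2.1.1** (Porosity)**.** *Suppose that transmissivities are inferred from steady heads, and that the porosity classes of $n$ zones form a second, independent model type. This second type is inert, however informative the heads may be.*

Let $L_k$ be the likelihood of the $k$-th model and $S_k=L_1+\dots+L_k$. The frequencies and the **information map** are

$$P_j^k(v)=\frac1{S_k}\sum_{t\le k}L_t\,\mathbf 1(m_j^t=v),\qquad D_j^k=\sum_vP_j^k(v)\log\frac{P_j^k(v)}{Q_j(v)}.$$

The normalized map is $\widetilde D^k=D^k/\sum_jD^k_j$. Write $K=n_{\max}$, with $1\le K\le n$. The realization $\mathbf m^{k+1}$ is generated in four steps.

1. Draw $n_k$ from a fixed law on $\{0,\dots,K\}$ that gives positive mass to each value.
2. Draw a set $I$ of $n_k$ distinct indices, one after the other, proportionally to $D_j^k$ among those not yet chosen. If all remaining weights vanish, draw uniformly.
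3. For each $j\in I$ independently, choose a **donor** $t\le k$ with probability $L_t/S_k$ and impose the value $m_j^t$.
4. Simulate the other parameters from the exact conditional prior.

The other model types are treated likewise, with independent randomness. No conditioning is applied while $S_k=0$. We denote the conditional law of $\mathbf m^{k+1}$ by $\phi_k$ and put

$$a_r=\mathbb P(n_k<r).$$

PoPEx draws $n_k$ uniformly, so that $a_r=r/(K+1)$ for $r\le K+1$.

In each iteration, all types are left unconditioned with a fixed positive probability. The conditional mean of $L_{k+1}$ is therefore bounded away from zero, and the martingale law of large numbers gives $\liminf S_k/k>0$. Moreover, the weights $L_k$ evolve without reference to the inert type. We may thus condition on them. From now on they are fixed numbers in $[0,1]$ with $S_k\asymp k$, and $\mathcal F_k$ is generated by the first $k$ realizations of the inert type. The positive constants $c,C$ may change from line to line.

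### 2.2 Drift and Noise

Let $\gamma_k=L_k/S_k=O(1/k)$. All our recursions have the form

$$U^{k+1}=U^k+\gamma_{k+1}\big(h^k+\xi^{k+1}\big)$$

in a finite-dimensional normed space, with a **drift** $h^k$ and bounded martingale differences $\xi^k$. Put $Z^k=\sum_{t>k}\gamma_t\xi^t$. Since $\sum_{t>k}\gamma_t^2=O(1/k)$, Azuma's maximal inequality gives

$$\mathbb P\Big(\sup_{l\ge k}\|Z^l\|>yk^{-1/2}\,\Big|\,\mathcal F_k\Big)\le Ce^{-cy^2}.\tag{2.1}$$

In particular $\|Z^k\|\le k^{-1/2+o(1)}$ almost surely. The corrected sequence $\hat U^k=U^k+Z^k$ satisfies

$$\hat U^{k+1}=\hat U^k+\gamma_{k+1}h^k.\tag{2.2}$$

**Lemma 2.2.1.** *For almost every run, the following holds for all $a\in(0,1]$ and all points $U^*$.*

*(i) If $\|U^k+h^k-U^*\|\le(1-a)\|U^k-U^*\|+o(1)$, then $U^k\to U^*$. If this inequality holds without the $o(1)$, then $\|U^k-U^*\|\le k^{-\min(a,1/2)+o(1)}$.*

*(ii) If $U^k$ is scalar and eventually $h^k\le\theta_k(U^*-U^k)$ with $\theta_k\in[a,1]$, then $\limsup U^k\le U^*$. The reversed inequality gives $\liminf U^k\ge U^*$.*

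*Proof.* Let $u_k$ be $\|\hat U^k-U^*\|$ in (i) and $(\hat U^k-U^*)^+$ in (ii). By (2.2),

$$u_{k+1}\le(1-a\gamma_{k+1})u_k+\gamma_{k+1}\big(2\|Z^k\|+o(1)\big),$$

where the $o(1)$ is present only if it is in the hypothesis. Since $\prod_{l<t\le k}(1-\gamma_t)=S_l/S_k$, we have $\prod_{l<t\le k}(1-a\gamma_t)\asymp(l/k)^a$ for large $l$. Iterating the inequality gives the claims. The last one follows by a change of sign. □

### 2.3 A Single Donor

Suppose that step 3 uses the same donor for all $j\in I$. This is the resampling move of Mariethoz et al. [2010] and Hansen et al. [2012]. For $K=1$ it does not change the algorithm.

**Proposition 2.3.1.** *With a single donor, every inert model type satisfies $\|P^k-Q\|\le k^{-\min(a_1,1/2)+o(1)}$ almost surely.*

*Proof.* Let $\nu^k$ be the weighted empirical law of the entire vectors $\mathbf m^1,\dots,\mathbf m^k$. Given $I$, the new realization has law $\nu^kT_I$, where the Markov kernel $T_I$ resimulates the parameters outside $I$. We have $\rho T_I=\rho$ and $\nu^kT_\emptyset=\rho$. Hence $\|\phi_k-\rho\|_1\le(1-a_1)\|\nu^k-\rho\|_1$. The drift of $\nu^k$ is $\phi_k-\nu^k$, so lemma 2.2.1(i) applies. □

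## 3 Independent Parameters

In this section $\rho$ is the product of its marginals, and the donors are again independent. Let $X_j^k=P_j^k-Q_j$. We equip the vectors with zero sum with the Euclidean norms $|x_j|^2=\sum_vx_j(v)^2/(2Q_j(v))$, and call $V$ the product of these $n$ spaces. Near zero, the divergence of $Q_j+x_j$ from $Q_j$ satisfies

$$D_j=|x_j|^2+O(|x_j|^3),\qquad\nabla D_j=2x_j+O(|x_j|^2).\tag{3.1}$$

Let $\theta_j=\mathbb P(j\notin I)$, regarded as a function of the weights $D$. The new value at $j$ has law $(1-\theta_j)P_j^k+\theta_jQ_j$. Therefore

$$X^{k+1}=X^k+\gamma_{k+1}\big(-f(X^k)+\xi^{k+1}\big),\qquad f_j(x)=\theta_j\,x_j.\tag{3.2}$$

Since $\theta_j\ge a_1$, lemma 2.2.1 shows that $X^k\to0$ at a polynomial rate.

### 3.1 Selection Probabilities

If step 2 is continued until all indices are drawn, it produces the order $o$ with probability

$$\mathbb P(o)=\prod_{t=1}^n\frac{D_{o_t}}{D_{o_t}+\dots+D_{o_n}}.\tag{3.3}$$

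This is also the order in which independent exponential clocks with rates $D_j$ ring. With $\mathrm{pos}(j)$ denoting the position of $j$, we have $\theta_j=\mathbb E\,a_{\mathrm{pos}(j)}$.

**Proposition 3.1.1.** *There is $c_0>0$ such that, for positive weights:*

*(i) $\theta$ has bounded first and second derivatives in the variables $\log D_i$.*

*(ii) $\theta_j$ is a non-decreasing, 1-Lipschitz function of each $D_i/(D_i+D_j)$, $i\ne j$. It thus extends continuously to $D_i\in\{0,\infty\}$, and*

$$0\le\frac{\partial\theta_j}{\partial\log D_i}\le\min\Big(\frac{D_i}{D_j},\frac{D_j}{D_i}\Big).$$

*(iii) If $D_i\le D_j$, then $\theta_i\ge\theta_j$. If in addition at most $K-1$ weights exceed $D_j$, then $\theta_i-\theta_j\ge c_0(1-D_i/D_j)$.*

*Proof.* (i) The logarithm of (3.3) has bounded derivatives in these variables, and $\mathbb P(o)\le1$.

(ii) Accelerating clock $i$ changes $\mathrm{pos}(j)$ only when $i$ overtakes $j$. In that case $a_{\mathrm{pos}(j)}$ increases by a number in $[0,1]$. The probability that $i$ precedes $j$ is $D_i/(D_i+D_j)$.

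(iii) For an order $o$ in which $j$ precedes $i$, let $o'$ be the order with these two exchanged. Then

$$\theta_i-\theta_j=\sum_o\big(\mathbb P(o)-\mathbb P(o')\big)\big(a_{\mathrm{pos}(i)}-a_{\mathrm{pos}(j)}\big).$$

The exchange adds $D_j-D_i$ to some denominators of (3.3), so every term is non-negative. Now take for $o$ a decreasing order in which $j$ is first among its equals. It has probability at least $1/n!$, and $r=\mathrm{pos}(j)\le K$. The denominator number $r+1$ of $o'$ is at most $nD_j$, whence $1-\mathbb P(o')/\mathbb P(o)\ge(D_j-D_i)/(nD_j)$. Finally, $a_{r+1}-a_r=\mathbb P(n_k=r)>0$. □

By (3.1) and (ii), for $i\ne j$ and small $x$,

$$\Big\|\frac{\partial f_j}{\partial x_i}\Big\|\le C\,\frac{|x_j|}{|x_i|}\min\Big(\frac{|x_i|}{|x_j|},\frac{|x_j|}{|x_i|}\Big)^2\le C.\tag{3.4}$$

The diagonal derivatives are bounded too, and $f$ is continuous. Hence $f$ is Lipschitz on a ball around zero.

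One more notation is needed. Let $H$ be a set of $p<n$ indices, and let $d=(d_i)_{i\notin H}$ be non-negative with maximum 1. Use the weights $\infty$ on $H$ and $d$ elsewhere, and let $\Theta(d)$ be the value of $\theta_j$ at an index with $d_j=1$. Let $d_{(2)}$ be the second largest entry of $d$, or 0 if there is none. Applying (ii) to the sorted entries gives, for $\delta\ge0$,

$$a_{p+1}\le\Theta(d)\le a_{p+1}+nd_{(2)},\qquad\Theta(d')\le\Theta(d)+n\delta\ \text{ if all }d_i'\le d_i+\delta.\tag{3.5}$$

### 3.2 Steering a Run

We pass to the logarithmic time $\tau_k=\log S_k$. Let $x(\tau)$ be the piecewise linear path with $x(\tau_k)=X^k+Z^k$. We have $\tau_{k+1}-\tau_k=\gamma_{k+1}(1+O(1/k))$. By (2.2) and the Lipschitz property, near zero,

$$\dot x=-f(x)+\zeta,\qquad|\zeta(\tau)|\le C\big(|Z^k|+1/k\big)\quad\text{for }\tau_k<\tau<\tau_{k+1}.\tag{3.6}$$

Almost surely, $|x(\tau)|=O(e^{-c\tau})$ and $|\zeta(\tau)|\le e^{-(1/2-o(1))\tau}$.

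The next lemma says that an event of positive probability survives a push of any fixed number of standard deviations.

**Lemma 3.2.1.** *For each $b\in(0,1/2)$ there is a constant $B$ with the following property. Let $\mathcal B$ be an event. For almost every run in $\mathcal B$, every integer $A\ge2$, and all large $k$, there are a time $\tau_0\in[\tau_k,\tau_k+1]$ and a point $\bar X$ such that:*

*(i) $\bar X_j=\lambda_jX_j^k$ with $1-1/A\le\lambda_j\le1$;*

*(ii) for every $u\in V$ with $|u|\le A$, some run in $\mathcal B$ satisfies*

$$|x(\tau_0)-\bar X-k^{-1/2}u|\le Bk^{-1/2},\qquad|\zeta(\tau)|\le Bk^{-1/2}e^{-b(\tau-\tau_0)}\quad(\tau\ge\tau_0).\tag{3.7}$$

*Proof.* By a countable decomposition, we may assume that after a fixed iteration all runs in $\mathcal B$ stay in a ball around zero, on twice which $f$ is Lipschitz. Take a small $\epsilon\le1/(2A)$. Let $k'$ be the first index with $\tau_{k'}\ge\tau_k+\epsilon$, and put $\tau_0=\tau_{k'}$. Note that $k'\le Ck$. Let $\bar X$ be the result of iterating (3.2) without noise from $k$ to $k'$. Then (i) holds, because $\lambda_j\ge S_k/S_{k'}$.

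Put $N^t=\sum_{k<l\le t}\gamma_l\xi^l$ for $t\le k'$. When these sums are small, the discrete Gronwall inequality keeps $X^t$ near zero and gives

$$|X^{k'}-\bar X-N^{k'}|\le C\epsilon\max_t|N^t|.$$

We fix $\epsilon$ with $C\epsilon(A+1)\le1$.

Consider a run with $X^k\to0$, and work under $\mathbb P(\cdot\,|\,\mathcal F_k)$. Since $\phi_t=\rho+O(|X^t|)$, the conditional covariances of the $\xi^t$ converge in probability, uniformly on the window, to their value under $\rho$. This value is non-degenerate on $V$. The quantity $k\sum_{k<t\le k'}\gamma_t^2$ is bounded above and, by Cauchy-Schwarz, away from zero.

Now index $\sqrt kN^t$ by the elapsed fraction of $\sum\gamma_t^2$. Martingales with uniformly vanishing increments and asymptotically linear, deterministic conditional covariance converge to Brownian motion [Ethier and Kurtz, 1986, theorem 7.1.4]. Every subsequential limit is thus a non-degenerate Brownian motion. Such a motion follows a given segment closely with positive probability. By compactness of $\{|u|\le A\}$,

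$$\liminf_k\ \inf_{|u|\le A}\mathbb P\Big(|\sqrt kN^{k'}-u|<1,\ \max_t\sqrt k|N^t|<A+1\,\Big|\,\mathcal F_k\Big)>0.$$

On this event, $|X^{k'}-\bar X-k^{-1/2}u|\le2k^{-1/2}$.

Next, sum (2.1) over the times $2^ik'$, $i\ge0$. This gives a constant $B_0$, independent of $A$, such that with probability at least $1/2$ given $\mathcal F_{k'}$,

$$|Z^l|\le B_0k^{-1/2}(l/k')^{-b}\quad\text{for all }l\ge k'.$$

For a run in $\mathcal B$, the two events together imply (3.7). Their intersection has conditional probability bounded away from zero, uniformly in $u$. By Lévy's zero-one law, $\mathbb P(\mathcal B\,|\,\mathcal F_k)\to1$ almost surely on $\mathcal B$. For large $k$, the intersection therefore meets $\mathcal B$. □

Since $e^{\tau_0}\asymp k$, a term $O(e^{-\beta\tau})$ with $\beta>1/2$ may be added to $\zeta$ in (3.7). For large $k$, this only replaces $B$ by $B+1$. We call such terms **negligible**.

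### 3.3 Formation of Clusters

**Lemma 3.3.1.** *Almost surely there are disjoint non-empty index sets $T_1,\dots,T_\ell$ with $\ell\ge0$, called **clusters**, and exponents $\alpha(T_1)<\dots<\alpha(T_\ell)<1/2$ such that:*

*(i) for $j$ in a cluster $T$, $e^{\alpha(T)\tau}x_j(\tau)\to W_j\ne0$, and $|W_j|$ is constant on $T$;*

*(ii) $\alpha(T)$ is the mean of $a_{p+1},\dots,a_{p+|T|}$, where $p$ is the total size of the preceding clusters;*

*(iii) all other indices satisfy $|x_j(\tau)|\le e^{-(1/2-o(1))\tau}$.*

*Proof.* We construct the clusters successively. Let $H$ be the union of those already found, $p=|H|$, and $M=\max_{j\notin H}D_j$, evaluated along $x(\tau)$. Assume inductively that $M/D_h$ decays exponentially for each $h\in H$. If no index is left, or if $M\le e^{-(1-o(1))\tau}$, we stop.

Otherwise, fix $0<b<b'<1/2$ such that $Me^{2b\tau}$ is unbounded. Let $d_i=D_i/M$ for $i\notin H$, and let $\theta_*$ be the value of $\theta$ at an index attaining $M$. By (3.1) and (3.6),

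$$\dot D_i=-2\theta_iD_i+O\big(|x_i|^3+|x_i||\zeta|\big).$$

Hence, at almost every time with $M\ge e^{-2b'\tau}$,

$$\dot M/M=-2\Theta(d)+O(e^{-c\tau}),\qquad\dot d_i=-2(\theta_i-\theta_*)d_i+O(e^{-c\tau})\le Ce^{-c\tau}.\tag{3.8}$$

There are arbitrarily late such times $\tau'$ at which $Me^{2b\tau}\ge1$ and this function has a positive derivative. At such a time, $\Theta(d)\le b+O(e^{-c\tau'})$. By (3.5) and (3.8), a bound of the same form persists as long as $M\ge e^{-2b'\tau}$. For late $\tau'$, it makes $Me^{2b'\tau}$ increasing. So (3.8) holds forever after $\tau'$.

In particular $a_{p+1}<1/2$, and so $p\le K-1$. Proposition 3.1.1(iii) now yields

$$\dot d_i\le-2c_0d_i(1-d_i)+Ce^{-c\tau}.$$

Thus $d_i+(C/c)e^{-c\tau}$ is non-increasing, and $d_i$ tends to 0 or 1. The convergence is exponentially fast: by this monotonicity if the limit is 1, and by the differential inequality if it is 0.

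Let $T$ be the set of indices with limit 1. It is non-empty because $\max d_i=1$. By proposition 3.1.1(ii), for $j\in T$ the value $\theta_j$ tends exponentially fast to the mean $\alpha(T)$ in (ii). The ratio $|\zeta|/|x_j|$ also decays exponentially. Hence $w=e^{\alpha(T)\tau}x_j$ satisfies $|\dot w|\le Ce^{-c\tau}|w|$ and has a non-zero limit. The norms of these limits agree, because $d_j\to1$ on $T$.

Finally, $\alpha(T)\le b'$, and $\alpha(T)$ exceeds the previous exponents by the inductive assumption. That assumption now holds for $H\cup T$. □

### 3.4 Instability of Ties

A parameter that leads its cluster is conditioned more often, which tends to increase its lead. However, the cubic term in (3.1) can be much larger than the noise, so the balance between two parameters is not simply $D_i=D_j$. We avoid locating this balance by comparing two runs with each other.

**Lemma 3.4.1.** *Almost surely, every cluster is a singleton.*

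*Proof.* Suppose that a given list of clusters has positive probability and contains a cluster $T$ with $|T|\ge2$. Let $H$ be the union of the list, and $\alpha_j$ the exponent of $j\in H$. Choose vectors $(W_j)_{j\in H}$ as in lemma 3.3.1(i) that lie in the support of the law of the limits on this event. Choose $b<1/2$ with $2b-\max_j\alpha_j>1/2$. For any $\epsilon>0$, the event $\mathcal B$ that

$$|e^{\alpha_j\tau}x_j-W_j|\le\epsilon\quad(j\in H),\qquad|x_j|\le e^{-b\tau}\quad(j\notin H)\tag{3.9}$$

holds after some fixed time has positive probability. On $\mathcal B$, setting the coordinates outside $H$ to zero changes $f_j$, $j\in H$, by $O(e^{-2b\tau}/|x_j|)$. This is negligible, so we discard these coordinates.

We compute the Jacobian of $f$ on the convex region (3.9). For a cluster $T'$, give infinite weight to the earlier clusters and zero weight to the later ones. At equal weights on $T'$, symmetry and scale invariance give, for distinct $i,j\in T'$,

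$$\frac{\partial\theta_j}{\partial\log D_i}=\kappa_{T'},\qquad\frac{\partial\theta_j}{\partial\log D_j}=-(|T'|-1)\kappa_{T'}.$$

Proposition 3.1.1(iii) gives $|T|\kappa_T\ge c_0>0$. As the clusters separate, $\theta$ converges to this limit by part (ii) of the proposition. Its first derivatives converge as well, because the second derivatives are bounded. With $\omega_j=W_j/|W_j|$, the diagonal block of $T'$ is therefore

$$\alpha(T')\,\mathrm{Id}-\Lambda_{T'}+O(\epsilon)+o(1),\qquad(\Lambda_{T'}v)_j=2\kappa_{T'}\,\omega_j\sum_{i\in T'}\big(\langle\omega_j,v_j\rangle-\langle\omega_i,v_i\rangle\big).$$

Each $\Lambda_{T'}$ is symmetric. The matrix $\Lambda_T$ has a unit eigenvector $u$ with positive eigenvalue, which we extend by zero outside $T$.

Apply lemma 3.2.1 with the pushes $Au$ and $0$. We obtain two runs $x,x'$ in $\mathcal B$. Put

$$\beta_j=\min(\alpha_j,\alpha(T)),\qquad\delta_j=e^{\beta_j\tau}(x_j-x_j'),\qquad\sigma=k^{-1/2}e^{\alpha(T)\tau_0}.$$

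By (3.9), $\delta$ is bounded. By (3.7) and $b>\alpha(T)$,

$$\dot\delta=(\Gamma+E(\tau))\,\delta+O(\sigma),\qquad\delta(\tau_0)=A\sigma u+O(\sigma),$$

with constants independent of $A$. Here $\Gamma$ is symmetric and block diagonal, with blocks $\Lambda_{T'}-(\alpha(T')-\alpha(T))^+\mathrm{Id}$. The diagonal blocks of $E$ are $O(\epsilon)+o(1)$. For $i,j$ in different clusters, (3.4) bounds the corresponding block of $E$ by

$$C\exp\Big(\big[(\beta_j-\alpha_j)-(\beta_i-\alpha_i)-2|\alpha_i-\alpha_j|\big]\tau\Big)\le Ce^{-|\alpha_i-\alpha_j|\tau}.$$

Let $\lambda$ be the smallest positive eigenvalue of $\Gamma$. It does not depend on $\epsilon$. For small $\epsilon$ and large $k$, we thus have $\|E\|\le\lambda/8$.

We conclude with the usual cone argument for unstable equilibria. Let $\delta^+$ and $\delta^-$ be the components of $\delta$ in the positive and non-positive eigenspaces of $\Gamma$, and let $\psi=|\delta^+|-|\delta^-|$. While $\psi>0$,

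$$\dot\psi\ge\lambda|\delta^+|-2\|E\||\delta|-C\sigma\ge\tfrac\lambda2\psi-C\sigma.$$

Since $\psi(\tau_0)\ge(A-C)\sigma$, a large $A$ forces $\psi\to\infty$. This contradicts the boundedness of $\delta$. □

### 3.5 Convergence of the Information Map

Let $R$ be the number of $r\ge1$ with $a_r<1/2$. The clusters are singletons with exponents $a_1,a_2,\dots$ below $1/2$, so there are at most $R$ of them.

**Lemma 3.5.1.** *Almost surely there are exactly $R$ clusters.*

*Proof.* Suppose that, with positive probability, their union is a given set $H$ of size $p<R$. Choose $t_0\in(0,1)$ with $a_{p+1}+nt_0^2<1/2$, and put

$$\eta=c_0t_0/4,\qquad b_1=\max\big(a_{p+1}+nt_0^2,\ 1/2-\eta\big).$$

Choose $b\in(b_1,1/2)$ with $2b>1/2$ and $3b-2a_p>1/2$. There is an event $\mathcal B$ of positive probability on which, after a fixed time, $|x_h|\ge ce^{-a_p\tau}$ for $h\in H$ and $|x_i|\le e^{-b\tau}$ for $i\notin H$.

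In the rest of the proof, $i$ and $j$ lie outside $H$. Let $\vartheta_i$ be $\theta_i$ computed with the weights $\infty$ on $H$ and $|x_j|^2$ elsewhere. On $\mathcal B$, replacing $\theta_i$ by $\vartheta_i$ changes $f_i$ by $O(e^{-2b\tau}+e^{-(3b-2a_p)\tau})$. This is negligible, so we may write $\dot x_i=-\vartheta_ix_i+\zeta_i$.

*Suitable starting times.* Almost surely, one of the following holds:

(a) for infinitely many $k$, some $j$ with $X_j^k\ne0$ has $\theta_j\le1/2+\eta$ in iteration $k$;

(b) $\liminf_k\sqrt k\max_j|X_j^k|<\infty$.

Indeed, fix a large $k_0$. Let $\mathcal A_k$ be the event that the condition in (a) fails in all iterations $k_0,\dots,k-1$, and put $v_k=S_k\,\mathbb E\big(\mathbf 1_{\mathcal A_k}\sum_j|X_j^k|^2\big)$. With $\gamma=\gamma_{k+1}$, equation (3.2) gives

$$v_{k+1}\le\frac{(1-(1/2+\eta)\gamma)^2}{1-\gamma}\,v_k+C\gamma\le(1-\eta\gamma)v_k+C\gamma.$$

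So $v_k$ is bounded, and Fatou's lemma gives (b) almost surely on $\bigcap_k\mathcal A_k$.

*The push.* Take a typical run in $\mathcal B$ and a large $k$ from the subsequence in (a) or (b). Let $j$ maximize $|\bar X_j|$. Apply lemma 3.2.1 with a push of size $A$ on the coordinate $j$, in the direction of $\bar X_j$ (any direction if $\bar X_j=0$). For the new run, put

$$g=|x_j|-\max_{i\ne j}|x_i|,\qquad t=\max_{i\ne j}|x_i|/|x_j|,$$

where an empty maximum is zero. At time $\tau_0$ we have $g\ge(A-2B)k^{-1/2}$ and, for $i\neq j$,

$$\frac{|x_i|}{|x_j|}\le\frac{|\bar X_i|+Bk^{-1/2}}{|\bar X_j|+(A-B)k^{-1/2}}.$$

In case (a), these ratios exceed $|X_i^k|/\max_{l\notin H}|X_l^k|$ by at most $O(1/A)$. In case (b), they are $O(1/A)$. In both cases, (3.5) and proposition 3.1.1 give $\vartheta_j(\tau_0)\le1/2+2\eta$ for large $A$ and $k$.

*Persistence of the gap.* Consider the maximal interval from $\tau_0$ on which $g>0$ and $\vartheta_j<1/2+3\eta$. For the runner-up $i$, proposition 3.1.1(iii) gives

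$$(\vartheta_i-\vartheta_j)|x_i|\ge c_0(1-t)|x_i|=c_0tg.$$

Therefore

$$\dot g\ge-(\vartheta_j-c_0t)g-2|\zeta|\ge-b_1g-2|\zeta|.$$

The second inequality follows from (3.5) if $t\le t_0$, and from $c_0t\ge4\eta$ otherwise. Since $b>b_1$, the bound (3.7) yields

$$g(\tau)\ge(A-C)k^{-1/2}e^{-b_1(\tau-\tau_0)}.\tag{3.10}$$

Because $\vartheta_i\ge\vartheta_j$, each ratio $|x_i|/|x_j|$ has derivative at most $2|\zeta|/g$. By (3.7) and (3.10), its total increase is $O(1/A)$. By (3.5), the same is true of $\vartheta_j$. For large $A$, the interval is thus unbounded. But then (3.10) contradicts $|x_j|\le e^{-b\tau}$. □

We can now state the main result.

**Theorem 3.5.2.** *Consider an inert model type with independent parameters, and let $R$ be the number of $r\ge1$ with $a_r<1/2$. Almost surely there are distinct random indices $J_1,\dots,J_R$ and non-zero random vectors $W_1,\dots,W_R$ such that*

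$$S_k^{\,a_r}\big(P^k_{J_r}-Q_{J_r}\big)\longrightarrow W_r,\qquad r=1,\dots,R,$$

*while $|P_j^k-Q_j|\le k^{-1/2+o(1)}$ for every other index. If $R\ge1$, then $\widetilde D^k$ converges to the point mass at $J_1$.*

*For uniform $n_k$, we have $a_r=r/(n_{\max}+1)$ and $R=\lfloor n_{\max}/2\rfloor$.*

*Proof.* Combine lemmas 3.3.1, 3.4.1 and 3.5.1 with $|X^k-x(\tau_k)|\le k^{-1/2+o(1)}$. By (3.1), $D^k_{J_1}\sim|W_1|^2S_k^{-2a_1}$, which dominates all other entries of the map. □

We call $J_1,\dots,J_R$ the **phantom parameters** of the run.

**Example 3.5.3** (continued from 2.1.1)**.** *Let $n\ge20$ porosity classes be independent and identically distributed. Take $n_{\max}=20$, a value used by Jäggli [2018]. There are ten phantom parameters, with exponents $1/21,\dots,10/21$. Asymptotically, halving the largest error requires multiplying $S_k$ by $2^{21}$. By symmetry, $J_1$ is uniform. Two independent runs therefore point to different zones with probability $1-1/n$.*

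## 4 Dependent Parameters

For independent parameters, $P^k$ at least has the correct limit. We now show that an arbitrarily weak dependence can remove the limit altogether. In this section $K\ge2$ and the likelihood is constant, so that $\gamma_k=1/k$.

### 4.1 Model Space

Take $n=5N$ parameters with values $\pm1$. Divide them into five zones of size $N$, numbered modulo 5. The prior is

$$\rho(\mathbf m)=2^{-n}\big(1+\epsilon\Psi(\mathbf m)\big),\qquad\Psi=\sum_{\{i,j\}}g_{ij}m_im_j-\sum_{\{i,j,l\}}g_{ijl}m_im_jm_l.$$

Here $g_{ij}=1$ if both indices lie in the same zone, and $g_{ijl}=1$ if two of the indices lie in one zone and the third in the next zone. All other coefficients equal $\eta\in(0,1)$. The marginals are uniform. We will choose first $\eta$ small, then $N$ large, and finally $\epsilon$ small.

The idea is that two independently imposed values ignore their prior correlation. Within one zone, this creates a bias in the next zone, which in turn attracts the conditioning. As in the hypercycle [Hofbauer and Sigmund, 1998], five stages make this feedback unstable.

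For $l\notin I$, let $\Psi_I$ collect the terms of $\Psi$ supported in $I$. Then

$$\mathbb E_\rho(m_l\,|\,\mathbf m_I=\mathbf v)=\epsilon\,\frac{\sum_{i\in I}g_{il}v_i-\sum_{\{i,j\}\subset I}g_{ijl}v_iv_j}{1+\epsilon\Psi_I(\mathbf v)}.$$

Let $G_{I,l}(x)$ be the average of this expression over independent signs $v_i$ with means $x_i$. Expanding in $\epsilon$, and using the orthonormality of products of uniform signs, we find

$$G_{I,l}(0)=\epsilon^2\beta_l(I)+O(\epsilon^3),\qquad\nabla G_{I,l}=O(\epsilon),\qquad\beta_l(I)=\sum_{\{i,j\}\subset I}g_{ij}g_{ijl}.\tag{4.1}$$

The constants depend only on $K$. Note that $\eta^2\,\mathbf 1(|I|\ge2)\le\beta_l(I)\le K^2/2$.

Write the mean of $P_l^k$ as $x_l^k=\epsilon^2y_l^k$. The corresponding divergence lies between $x_l^2/2$ and $x_l^2$, and equals $x_l^2/2+O(x_l^4)$. The drift of $y^k$ is $F^\epsilon(y^k)$, where

$$F_l^\epsilon(y)=\mathbb E\Big[\mathbf 1(l\notin I)\big(\epsilon^{-2}G_{I,l}(\epsilon^2y)-y_l\big)\Big].$$

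Put $\mu=\eta^2\,\mathbb P(n_k\ge2)/4$ and $\mathcal Y=[\mu,K^2]^n$.

**Lemma 4.1.1.** *For fixed $\eta$, large $N$ and small $\epsilon$, almost surely $y^k\in\mathcal Y$ for all large $k$.*

*Proof.* Let $Y=\limsup\|y^k\|_\infty\le\epsilon^{-2}$. By (4.1) and lemma 2.2.1(ii), the limit points of each $y_l^k$ lie between $-C\epsilon(1+Y)$ and $K^2/2+C\epsilon(1+Y)$. Hence, for small $\epsilon$, eventually $-C\epsilon\le y_l^k\le K^2$.

The average $\bar y$ of the coordinates then has drift at least $4\mu(1-K/n)-C\epsilon-\bar y$. So eventually $\bar y\ge\mu$, and $\sum_ly_l^2\ge n\mu^2$. It follows that $\mathbb P(l\in I)=O(1/N)$ for each $l$. The drift of $y_l$ is thus at least $4\mu-O(1/N)-C\epsilon-y_l$, and lemma 2.2.1(ii) ends the proof. □

### 4.2 Equilibria

We call a zero of a vector field **unstable** if the Jacobian there is invertible and has an eigenvalue with positive real part. On a compact set, the property of having only unstable zeros is preserved by small $C^1$ perturbations. It also implies that there are finitely many zeros.

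**Lemma 4.2.1.** *For small $\eta$, then large $N$, and then small $\epsilon$, the field $F^\epsilon$ has only unstable zeros in $\mathcal Y$.*

*Proof.* We start from a five-dimensional field and perturb it three times.

*Five zones.* The coefficients $g$ depend only on the zones of their indices. For $z\in[0,\infty)^5\setminus\{0\}$, let $w_u=z_u^2/|z|^2$. With $\kappa=\mathbb E\binom{n_k}2>0$, put

$$B_u(w)=\kappa\sum_{u',u''}w_{u'}w_{u''}\,g_{u'u''}\,g_{u'u''u}=\kappa w_{u-1}^2+O(\eta),\qquad\bar F_u(z)=B_u(w)-z_u.$$

All zeros of $\bar F$ lie in the compact set where $\kappa/25\le\max_uz_u\le\kappa$.

For $\eta=0$, the ratios $r_u=z_u/\max z$ at a zero satisfy $r_u=r_{u-1}^4$. One of them equals 1, so all do. At this zero the Jacobian is $v\mapsto\big(4(v_{u-1}-\bar v)-v_u\big)_u$, where $\bar v$ is the mean of $v$. Its eigenvalues are $-1$ and $4\omega-1$, with $\omega^5=1\ne\omega$. None vanishes, and two have real part $4\cos(2\pi/5)-1=\sqrt5-2>0$. Hence $\bar F$ has only unstable zeros for small $\eta$.

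*Many parameters.* Let $F_l^0(y)=\mathbb E[\mathbf 1(l\notin I)(\beta_l(I)-y_l)]$, with $I$ drawn from the weights $y_j^2$. Let $w(y)$ be the shares of the five zones in $|y|^2$. For $l$ in zone $u$, write

$$F_l^0(y)=B_u(w(y))-y_l+E_l(y).$$

We claim that on $\mathcal Y$ both $E_l$ and its Lipschitz constant for $\|\cdot\|_\infty$ are $O(1/N)$. Indeed, $\pi_j=y_j^2/|y|^2$ is $O(1/N)$, and its derivative along any vector of sup-norm 1 is $O(\pi_j)$. A sequence of $r\le K$ distinct draws has probability

$$\prod_{t\le r}\pi_{i_t}\cdot\prod_{t\le r}\big(1-\pi_{i_1}-\dots-\pi_{i_{t-1}}\big)^{-1}.$$

The second product is $1+O(1/N)$, with derivative $O(1/N)$. Under the first product, the sequences that contain $l$ or a repetition have total mass $O(1/N)$, and the same bound holds for the sum of the absolute derivatives. Unrestricted independent draws give exactly $B_u-y_l$. This proves the claim.

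Let $y\in\mathcal Y$ be a zero of $F^0$. Take $l,l'$ in the same zone, and let $y'$ be $y$ with these two coordinates exchanged. By symmetry,

$$|y_l-y_{l'}|=|E_l(y)-E_l(y')|\le O(1/N)\,|y_l-y_{l'}|.$$

For large $N$, the vector $y$ is therefore constant on zones. Its five values $z$ satisfy $\bar F(z)=O(1/N)$, so $z$ is close to a zero of $\bar F$.

The Jacobian at $y$ commutes with permutations within zones. It thus preserves the vectors that are constant on zones, on which it acts as the Jacobian of $\bar F$ at $z$ up to $O(1/N)$. It also preserves the vectors with zero zone sums, on which it acts as $-\mathrm{Id}+O(1/N)$. Hence $y$ is unstable for large $N$.

*Weak dependence.* For fixed $N$, the weights $2\epsilon^{-4}D_j$ tend to $y_j^2$ in $C^1(\mathcal Y)$ as $\epsilon\to0$. Together with (4.1), this gives $F^\epsilon\to F^0$ in $C^1(\mathcal Y)$. □

### 4.3 Non-convergence of the Proposals

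We use theorem 1 of Pemantle [1990] in the following form. Let $y^{k+1}=y^k+(F(y^k)+\xi^{k+1})/(k+1)$ with bounded martingale differences. Let $F$ be smooth near a zero $y^*$ at which its Jacobian has an eigenvalue with positive real part. Suppose that $\mathbb E(\langle\xi^{k+1},e\rangle^+\,|\,\mathcal F_k)\ge c>0$ for all unit vectors $e$ whenever $y^k$ is near $y^*$. Then $\mathbb P(y^k\to y^*)=0$.

**Theorem 4.3.1.** *Let $n_{\max}\ge2$, let $n_k$ have any law as in section 2.1, and let the likelihood be constant. There are an integer $n$ and positive priors on $\{\pm1\}^n$, arbitrarily close to the uniform one, for which almost surely none of the sequences $P^k$, $\phi_k$ and $\widetilde D^k$ converges.*

*Proof.* Choose $\eta$, $N$ and $\epsilon$ as in lemmas 4.1.1 and 4.2.1. If $y^k$ converges, its limit lies in $\mathcal Y$ and, by (2.2), is a zero of $F^\epsilon$. These zeros are unstable and finite in number, and $F^\epsilon$ is smooth near them.

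For small $\epsilon$ and $y^k$ near $\mathcal Y$, the conditional mean of $\mathbf m^{k+1}$ lies in $[-1/2,1/2]^n$. The configuration with the signs of a unit vector $e$ has conditional probability at least $a_1\min\rho$, and it gives $\langle\xi^{k+1},e\rangle\ge\epsilon^{-2}/2$. By Pemantle's theorem, $P^k$ almost surely does not converge.

By the martingale law of large numbers, $P^k$ differs by $o(1)$ from the Cesàro averages of the marginals of $\phi_t$. So $\phi_k$ does not converge either.

Finally, suppose that $\widetilde D^k$ converges. Its limit is positive by lemma 4.1.1, so the law of $I$ converges too. Under the limiting law, the map

$$x\longmapsto\Big(\mathbb E\big[\mathbf 1(l\in I)x_l+\mathbf 1(l\notin I)G_{I,l}(x)\big]\Big)_l$$

is a sup-norm contraction of $[-1,1]^n$, with constant at most $1-a_1+O(\epsilon)$. By lemma 2.2.1(i), $x^k$ converges to its fixed point. We have just seen that this has probability zero. □

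## 5 Discussion and Conclusion

With the uniform law of $n_k$, PoPEx passes the blank test for $n_{\max}=1$ and fails it for every larger value. A sharp and stable peak of the normalized map is therefore not, by itself, evidence that the data inform a parameter. For an inert type with independent parameters, such a peak appears in almost every run.

#### Origin of the Effect

Both phenomena come from the feedback through the locations. If $I$ is drawn uniformly in the setting of section 3, with uniform $n_k$, then $\theta_j=1-K/(2n)\ge1/2$, and lemma 2.2.1 gives the rate $k^{-1/2+o(1)}$. In the setting of section 4, the contraction in the last proof shows that $P^k$ converges under any fixed law of $I$.

#### Possible Remedies

By theorem 3.5.2, independent inert parameters are free of phantoms exactly when $\mathbb P(n_k=0)\ge1/2$. If one also copies all values from a single donor, proposition 2.3.1 gives the rate $k^{-1/2+o(1)}$ for every inert type and every $n_{\max}$. The importance weights must then be adapted to the new proposal.

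#### What Remains Open?

- *Time of onset.* The results are asymptotic for fixed $n$. We have not bounded the time at which the phantom parameters emerge, and we expect it to be very long when $n$ is much larger than $n_{\max}$.
- *Geological priors.* The prior of section 4 was designed for the purpose, and its frequencies oscillate within $O(\epsilon^2)$ of $Q$. We do not know whether priors derived from training images produce oscillations.
- *Weak data.* When the likelihood depends slightly on a model type, true and phantom information compete. It would be useful to know how strong the data must be for the limiting map to be the same in every run.
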